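\documentclass{article}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Long-Horizon Optimal Treatment in the SIR Model with Transmission Noise: An Effective Risk Aversion and the Breakdown of the Merton Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the stochastic SIR model of Gatto, Ding and Schellhorn. A planner divides the infected among several risky treatments with Ornstein--Uhlenbeck rates, and minimizes the $p$-th moment of terminal prevalence, $p>1$. The published solutions are Merton's portfolio rule and expansions around it. We show that transmission noise changes the answer over long horizons. First, in the low infection regime and for all parameter values, the optimal cost has exponential rate $\max_{1\le q\le p}[qz+\lambda(q)]$. Here $z\ge0$ is the logarithm of the rescaled initial case count per unit of horizon, and $\lambda(q)$ is the rate of the constrained Merton problem with exponent $q$. Second, in that regime with one beneficial treatment of constant rate, the exactly optimal feedback is monotone, treats everybody below a threshold, and converges to an explicit law with up to three phases. We determine when the Merton fraction is exponentially worse. Third, we find the exponent of the optimal cost in the nonlinear model started from a macroscopic outbreak, when the transmission volatility $\sigma_S$ tends to zero and the horizon is proportional to $\log(1/\sigma_S)$. This last result needs three explicit conditions on the treatments, which hold for the published COVID-19 parameters.
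\end{abstract}

\section{Introduction}

What proportion of the infected should receive a treatment that helps on average but whose effect is uncertain? \citet{GS} and \citet{DS} pose this question in an SIR model with transmission and treatment noise, and answer it with tools from portfolio theory. In their low infection regime the transmission noise is set to zero, and the optimal constrained policy for a constant treatment rate is a truncated Merton fraction. In their moderate infection regime the constraint is dropped and the solution is expanded around the Merton policy. Constrained policies for several treatments, or for Ornstein--Uhlenbeck rates, are listed as open in \citet{DS}.

We keep the constraint and the transmission noise, allow several treatments with Ornstein--Uhlenbeck rates, and let the horizon be long. We make three contributions. First, in the low infection regime we reduce the problem, on the exponential scale, to a family of Merton problems. The planner should act with an \emph{effective} risk aversion, which lies between zero and her own and is selected by the case count and the time left. Second, in that regime with one beneficial treatment of constant rate, we describe the exactly optimal feedback and compute its limit. In two of the three phases of the limit, the proportion treated does not depend on the planner's risk aversion. Third, under condition (H) below, we find the optimal exponent in the nonlinear model for small transmission noise and logarithmic horizons, with no expansion in the initial prevalence.

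The exponents $\lambda(q)$ are the subject of long-run risk-sensitive investment; see \citet{FSheu}, \citet{GR}, and \citet{Pham} for their use in large deviations control. Turnpike theorems \citep{GKRX} give conditions under which the long-horizon portfolio is that of a power utility, and \citet{GZ} show that the limits in time and in wealth can differ. Our objective is already a power, and the change of exponent is caused by the dynamics. Without control, our low infection model with constant rates is a branching diffusion in a random environment \citep{BH,PPardo}. \citet{XL} observed that demographic noise affects optimal bet-hedging. Our formula has the form of the one of \citet{Hopf} for Hamilton--Jacobi equations with convex data, and our block argument borrows the consistency idea of \citet{BS}. Monotonicity properties of the risk aversion of a value function are proved in other control problems by \citet{Xia} and \citet{Miao}. To our knowledge the three theorems below are new.

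The article is organized as follows. Section \ref{sec:model} sets up the model. Sections \ref{sec:low} and \ref{sec:moderate} state the results for the low and moderate infection regimes. Section \ref{sec:covid} evaluates them at the COVID-19 parameters of \citet{DS}, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{A Stochastic SIR Model with Several Treatments}\label{sec:model}

Let $S$ and $I$ be the susceptible and infected proportions, $\beta>0$ the transmission rate, and $\mu>0$ the rate at which untreated patients recover or die. There are $d$ treatments. Treatment $j$ is given to a proportion $\alpha_j(t)$ of the infected and adds $K_j(t)$ to their exit rate. The model is
\begin{equation}\label{model}
\begin{aligned}
dS&=-\beta SI\,dt+\sigma_S\sqrt{SI}\,dB_1,\\
dI&=(\beta S-\mu-\alpha\cdot K)I\,dt+I\,\alpha^\top\sigma\,dB_2-\sigma_S\sqrt{SI}\,dB_1,\\
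dK&=\kappa(\bar k-K)\,dt+\sigma_k\,dB_2 .
\end{aligned}
\end{equation}
Here $B_1$ is a scalar Brownian motion, $B_2$ an independent vector Brownian motion, $\sigma$ and $\sigma_k$ are matrices, $\kappa>0$, and $K(0)$ is fixed. A \emph{policy} is a progressively measurable process $\alpha$, on any filtered space carrying $(B_1,B_2)$, with values in
\[
\mathcal A=\{a\in\R^d:\ a_j\ge0,\ a_1+\dots+a_d\le1\}.
\]
Both $S$ and $I$ are absorbed at zero. The coefficients are locally Lipschitz where $SI>0$, and the equation for $I$ is linear once $S=0$, so each policy determines a unique solution. For $d=1$ this is the model of \citet{DS}, whose $K_1-K_0+\mu_1-\mu_0$ is our $K$.

Let $\gamma<0$ be the risk-aversion parameter, let $\tau$ be the first time at which $I\in\{0,1\}$, and put
\[
p=1-\gamma,\qquad n=\sigma_S^{-2},\qquad J_n(T)=\inf_\alpha\E\big[I(T\wedge\tau)^p\big].
\]
Maximizing the utility $-I^{1-\gamma}/(1-\gamma)$ amounts to finding $J_n(T)$. In the diffusion approximation of a finite population, $n$ is proportional to the population size. We therefore call $X=nI$ the \emph{case count}.

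Without transmission noise and with $S$ frozen, prevalence is a multiple of
\begin{equation}\label{G}
dG=G\big[(r-\alpha\cdot K)\,dt+\alpha^\top\sigma\,dB_2\big],\qquad G(0)=1,
\end{equation}
where $r=\beta S-\mu$. We call the minimization of $\E[G(T)^q]$ the \emph{Merton problem with exponent $q$}. Define
\[
\bar\sigma=\max_{a\in\mathcal A}|\sigma^\top a|,\qquad g=\E\max(0,-K^\infty_1,\dots,-K^\infty_d),
\]
where $K^\infty$ has the stationary law of $K$. Thus $g$ is the mean harm done by the worst treatment.

\begin{proposition}\label{prop:lambda}
The limit
\[
\lambda(q)=\lim_{T\to\infty}\frac1T\log\inf_\alpha\E[G(T)^q]
\]
exists locally uniformly in $q\in\R$, is continuous, and does not depend on $K(0)$. Moreover
\begin{align}
\lambda(q')-\lambda(q)&\le(q'-q)(r+\bar\sigma^2/2)&&\text{for }0\le q\le q',\label{mono}\\
\lambda(q)&\ge q(r+g)&&\text{for }q\le0.\label{neg}
\end{align}
\end{proposition}

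The proof is in Appendix \ref{app:lambda}. If the rates are constant, $K\equiv\bar k$, then $G(T)^q$ is an exponential martingale times $\exp\int_0^T\lambda_{\alpha(t)}(q)\,dt$, and so
\begin{equation}\label{const}
\lambda(q)=\min_{a\in\mathcal A}\lambda_a(q),\qquad \lambda_a(q)=q(r-a\cdot\bar k)+\tfrac12q(q-1)|\sigma^\top a|^2 .
\end{equation}
In general $\lambda$ is neither convex nor concave.

\section{Results in the Low Infection Regime}\label{sec:low}

We freeze $S$ at one but keep the transmission noise. With $r=\beta-\mu$, the problem is
\begin{equation}\label{low}
\begin{gathered}
V(T,x)=\inf_\alpha\E[X(T)^p],\qquad X(0)=x,\\
dX=X\big[(r-\alpha\cdot K)\,dt+\alpha^\top\sigma\,dB_2\big]-\sqrt X\,dB_1,
\end{gathered}
\end{equation}
with $X$ absorbed at zero. Define
\begin{equation}\label{Lambda}
\Lambda(z)=\max_{1\le q\le p}\,[\,qz+\lambda(q)\,].
\end{equation}

\subsection{Ornstein--Uhlenbeck Treatment Rates}

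\begin{theorem}\label{thm:hopf}
Let $z\ge0$. The following hold for all parameter values.
\begin{enumerate}
\item[(i)] If $T\to\infty$ and $T^{-1}\log x\to z$, then $T^{-1}\log V(T,x)\to\Lambda(z)$.
\item[(ii)] In the nonlinear model \eqref{model}, fix $S(0)=s_0\in(0,1]$ and take $r=\beta s_0-\mu$. If $T\to\infty$, $T=o(\log n)$ and $T^{-1}\log(nI(0))\to z$, then $T^{-1}\log\big(n^pJ_n(T)\big)\to\Lambda(z)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:hopf}. It also gives policies whose rate is arbitrarily close to $\Lambda(z)$. They divide the horizon into a fixed number of blocks. At the start of each block, they choose $q$ from a smoothed version of \eqref{Lambda}, with $z$ equal to the logarithm of the current case count divided by the time left. During the block they follow a nearly optimal Merton policy for this $q$. We call $1-q\in[\gamma,0]$ the effective risk aversion.

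Here is the intuition. When the case count is small, the epidemic survives with a probability proportional to $x$. The cost is then linear in $x$, and the planner is risk-neutral. When the count is large, the cost behaves like $x^p$. Over a long horizon every intermediate exponent occurs, and the worst one dominates. The term $q=p$ alone is the answer without transmission noise.

\subsection{Constant Treatment Rate}

Let $d=1$, $K\equiv k>0$, and let $\sigma\ne0$ be a scalar. The policy of \citet[Theorem 2]{DS} is the Merton fraction
\[
\alpha_M=\min\Big(1,\frac{k}{\sigma^2|\gamma|}\Big).
\]
We also need the constants
\[
\alpha_c=1-\frac{k}{2\sigma^2},\qquad \bar\alpha=\max(\alpha_M,\alpha_c),\qquad z_c=-r-\sigma^2\bar\alpha\Big(\alpha_c-\frac{\bar\alpha}2\Big).
\]

\begin{theorem}\label{thm:constant}
Problem \eqref{low} has an optimal policy, given by a unique continuous feedback $\alpha^*(T,x)$, where $T$ is the time left and $x>0$ is the current case count.
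\begin{enumerate}
\item[(i)] For every $T>0$, the function $\alpha^*(T,\cdot)$ is nonincreasing and is at least $\alpha_M$. There is a threshold $x^*(T)\in(0,\infty]$ such that $\alpha^*(T,x)=1$ if and only if $x\le x^*(T)$.
\item[(ii)] Suppose $\alpha_M<1$. For $z>0$,
\begin{equation}\label{law}
\lim_{T\to\infty}\alpha^*(T,e^{zT})=
\begin{cases}
1,&z<z_c,\\[1mm]
\max\Big(\alpha_M,\dfrac{\sqrt{2(-r-z)_+}}{|\sigma|}\Big),&z>z_c.
\end{cases}
\end{equation}
If $z_c>0$, then $T^{-1}\log x^*(T)\to z_c$.
\item[(iii)] Suppose $\alpha_M<1$, $z\ge0$ and $T^{-1}\log x\to z$. The cost of the constant policy $\alpha_M$ has an exponential rate strictly larger than $\Lambda(z)$ if and only if
\[
r+z<-\tfrac12(1+\gamma)\sigma^2\alpha_M^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:constant}. When $\alpha_M<\alpha_c$ and $z_c>0$, the law \eqref{law} has three phases. For large $z$ it is the Merton fraction. As $z$ decreases, it rises along $\sqrt{2(-r-z)}/|\sigma|$, a curve that involves neither the risk aversion nor the efficacy of the treatment. On reaching $\alpha_c$ it jumps to one.

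For $\gamma\le-1$ and $\alpha_M<1$, part (iii) shows that the Merton fraction is exponentially suboptimal whenever $r+z<0$. This inequality says that the expected untreated case count $xe^{rT}$ is exponentially small.

\section{Results in the Moderate Infection Regime}\label{sec:moderate}

We return to \eqref{model}, with fixed $S(0)=s_0>0$ and $I(0)=i_0>0$, $s_0+i_0\le1$. The outbreak may be supercritical. Let $s_\infty$ be the final susceptible proportion of the deterministic \emph{untreated} epidemic, that is, the root in $(0,\mu/\beta)$ of
\[
s_\infty-\frac\mu\beta\log s_\infty=s_0+i_0-\frac\mu\beta\log s_0 .
\]
In this section $r=\beta s_\infty-\mu<0$, and $\lambda$ is computed with this $r$. We assume
\begin{equation}\tag{H}
\begin{gathered}
\bar\sigma^2/2<|r|,\qquad g<|r|,\\
\sigma\sigma^\top\text{ is invertible and }\sigma_k\sigma^\top(\sigma\sigma^\top)^{-1}-\kappa\,\mathrm{Id}\text{ is stable},
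\end{gathered}
\end{equation}
where stable means that all eigenvalues have negative real part. For constant nonnegative rates and invertible $\sigma\sigma^\top$, only the first inequality is a restriction. For one treatment with scalar $B_2$, stability means $\sigma_k/\sigma<\kappa$. It is implied by the assumption $\sigma_k/\sigma<0$ of \citet[Theorem 3]{DS}.

\begin{theorem}\label{thm:moderate}
Assume \textup{(H)}. For every $b>0$,
\[
\lim_{n\to\infty}\frac{\log J_n(b\log n)}{\log n}=\max_{1\le q\le p}\big[\,b\lambda(q)-(p-q)\,\big].
\]
This exponent is approached arbitrarily closely by policies that give no treatment up to time $\vartheta\log n$, with $\vartheta>0$ small, and then follow Merton policies block by block.
\end{theorem}

The proof is in Appendix \ref{app:moderate}. The nonlinearity enters only through $s_\infty$, and the transmission noise only through $\log n$. By \eqref{mono}, the maximum is at $q=1$ as soon as $b\ge1/(|r|-\bar\sigma^2/2)$, and then
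\[
J_n(T)=n^{1-p+o(1)}e^{\lambda(1)T},\qquad T=b\log n .
\]
Beyond this horizon, which does not depend on $\gamma$, every planner faces the risk-neutral rate $\lambda(1)$.

The initial waiting period is not medical advice. The objective counts only terminal prevalence, and a larger first wave leaves fewer susceptibles and a faster decay. The theorem shows that this objective rewards such a wave.

\section{Application to COVID-19}\label{sec:covid}

Table 1 of \citet{DS} gives
\[
\begin{gathered}
\beta=0.025,\quad \mu=0.3134,\quad \bar k=0.2053,\\
\sigma=0.4418,\quad \sigma_k=-1.1647,\quad \kappa=0.7692 .
\end{gathered}
\]
Hence $r\le-0.2884$ for every initial state, $\bar\sigma^2/2\approx0.098$, $g\approx0.281$ and $\sigma_k/\sigma<0$. Condition (H) holds, so Theorem \ref{thm:moderate} applies to their full Ornstein--Uhlenbeck model.

For the constant rate $k=\bar k$ in the low infection regime, $r=-0.2884$ and $\alpha_c\approx0.474$. If $\gamma=-1$, then $\alpha_M=1$ and full treatment is exactly optimal. Table \ref{tab} covers the other integer values down to $-5$.

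\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\gamma$&$\alpha_M$&$z_c$&Optimal rate&Rate of $\alpha_M$\\ \hline\hline
$-2$&0.526&0.267&$-0.494$&$-0.396$\\ \hline
$-3$&0.351&0.266&$-0.494$&$-0.360$\\ \hline
$-4$&0.263&0.266&$-0.494$&$-0.342$\\ \hline
$-5$&0.210&0.266&$-0.494$&$-0.332$\\ \hline
\end{tabular}
\caption{Threshold exponent $z_c$, and exponential rates of the cost for a fixed initial case count ($z=0$).}\label{tab}
\end{table}

The Merton fraction varies widely with $\gamma$, but $z_c$ hardly does. Asymptotically, each of these planners should treat everybody when the time left exceeds about $3.75\log x$. This does not contradict the simulations of \citet{DS}, which have no transmission noise.

\section{Conclusion}\label{sec:conclusion}

Over long horizons, transmission noise replaces the planner's risk aversion by an effective one, and the Merton rule can be exponentially suboptimal. Several questions are left open. For Ornstein--Uhlenbeck rates we express the answer through $\lambda$, for which we give no closed form. Our asymptotics for the cost do not identify subexponential factors. We do not treat macroscopic outbreaks when (H) fails. Finally, it would be useful to add a running cost for deaths, which would penalize the waiting period in Theorem \ref{thm:moderate}.

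\begin{appendices}

\section{Proof of Proposition \ref{prop:lambda}}\label{app:lambda}

To cover all our applications, we consider
\begin{equation}\label{X}
dX=X\big[(r+\rho-\alpha\cdot K)\,dt+\alpha^\top\sigma\,dB_2\big]-\sqrt{cX}\,dB_1,\qquad X(0)=x,
\end{equation}
absorbed at zero. The processes $\rho$ and $c$ are progressively measurable, with $|\rho|\le\delta\le1$ and $0<c_0\le c\le2$. Constants $C$ may change from line to line and never depend on the policy.

\begin{lemma}\label{lem:moments}
For $q\in\R$, integers $j\ge2$, and stopping times $\zeta\le t$,
\[
\E[G(\zeta)^q]\le e^{C_q(1+t+|K(0)|)},\qquad
\E[X(\zeta)+X(\zeta)^j]\le(x+x^j)\,e^{C_j(1+t+|K(0)|)} .
\]
\end{lemma}

\begin{proof}
Let $f$ be $G^q$ or $X+X^j$. Its drift is at most $C(1+|K|)f$, and its $B_2$-volatility is at most $Cf$. The process $e^{A\sqrt{1+|K|^2}}$ has bounded relative volatility, and relative drift at most $C_A-A\kappa|K|$. If $A\kappa\ge C$, it follows that $e^{-C't}fe^{A\sqrt{1+|K|^2}}$ is a nonnegative supermartingale for some $C'$.
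\end{proof}

Applied to hitting times, the lemma also gives maximal inequalities.

\paragraph{Three preliminary facts.} Let $v_q(\ell)=\inf_\alpha\E[G(\ell)^q]$ for $K(0)=\bar k$.
\begin{itemize}
\item Changing $K(0)$ from $\bar k$ to $k'$, with the same process $\alpha$, changes $\log G$ by at most $|k'-\bar k|/\kappa$.
\item The functions $q\mapsto\ell^{-1}\log\E[G(\ell)^q]$ are convex and vanish at $0$. By Lemma \ref{lem:moments} they are locally bounded above, uniformly in the policy and in $\ell\ge1$. They are therefore equi-Lipschitz on compact sets.
\item The infimum $v_q(\ell)$ may be restricted to policies adapted to $B_2$. Indeed, for a compact control set, smooth Lipschitz coefficients and a bounded smooth terminal cost, the value of a control problem does not depend on the reference probability system \citep[Section IV.7]{FS}. We apply this to the state $(\log G,K)$ and a smooth truncation of $G^q$. Lemma \ref{lem:moments} makes the truncation error uniformly small.
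\end{itemize}

\paragraph{Existence of the limit.} Fix $\ell\ge1$ and a $B_2$-adapted policy with $\E[G(\ell)^q]\le2v_q(\ell)$. Repeat it on consecutive blocks of length $\ell$, as a functional of the increments of $B_2$. Then $G(T)=e^{\xi}\prod_j\hat G_j$, where $\hat G_j$ is the factor that block $j$ would produce if $K$ restarted from $\bar k$. These factors are independent. The last one may come from an incomplete block, and its moments are bounded in terms of $\ell$. Also
\[
|\xi|\le\kappa^{-1}\sum_{j\le T/\ell}|K(j\ell)-\bar k|\le C\sum_{j\le T/\ell}|N_j|,
\]
where the innovations $N_j$ are independent centered Gaussian vectors with covariance bounded uniformly in $\ell$. H\"older's inequality with exponent $1+\varepsilon$ and the equi-Lipschitz property give
\[
\limsup_{T\to\infty}\frac{\log v_q(T)}T\le\frac{\log v_q(\ell)}\ell+C\varepsilon+\frac{C_\varepsilon}\ell .
\]
Take the lower limit as $\ell\to\infty$, and then let $\varepsilon\to0$. This proves convergence. Local uniformity and continuity follow from the second fact, and independence of $K(0)$ from the first.

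\paragraph{The two inequalities.} Let $0<q<q'$. Given $\alpha$, the policy $\alpha'=(q/q')\alpha$ is admissible, and
\[
q'\log G^{\alpha'}(T)=q\log G^\alpha(T)+(q'-q)\Big(rT+\frac q{2q'}\int_0^T|\sigma^\top\alpha|^2dt\Big).
\]
This gives \eqref{mono}; the case $q=0$ follows by continuity. Inequality \eqref{neg} follows from Jensen's inequality and $\E\log G(T)\le(r+g)T+o(T)$. \qed

\section{Comparison with Test Functions}\label{app:comparison}

Here $L\to\infty$, $T=bL$ with $b>0$ fixed, and $X$ solves \eqref{X} with
\[
|K(0)|\le L^{2/3},\qquad |\log X(0)|\le C_0L .
\]
All estimates are uniform in these initial data, in $\rho$ and $c$, and in the policy. A quantity is \emph{negligible} if it is $O(e^{-AL})$ for every $A$.

A \emph{test function} is a $C^1$ function $\varphi(u,y)$ on $[0,b]\times\R$ with bounded, uniformly continuous gradient, which is affine on $\{y\le\eta\}$ for some $\eta>0$, with slope $\varphi_y=q_0\ge1$ there. Put $Q=\sup|\varphi_y|$ and
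\[
\Phi(t)=\exp\Big(L\varphi\Big(b-\frac tL,\frac{\log X(t)}L\Big)\Big),
\]
with $\Phi(t)=0$ if $X(t)=0$. Note that $\Phi\le e^{CL}(1+X^Q)$.

Divide $[0,T]$ into $m$ blocks of length $\ell=T/m$. The \emph{block policy} is defined on the Brownian filtration as follows. At the start of a block, evaluate $\varphi_y$ at the current point and round it to a point $q$ of a fixed finite net of $[-Q,Q]$. During the block, use a functional of the increments of $B_2$ whose cost in the problem $v_q(\ell)$ is at most $2v_q(\ell)$.

\begin{proposition}\label{prop:comparison}
Let $0<\varepsilon<1$ and $A>0$, and take the net fine enough. For every sufficiently large $m$, and then all sufficiently large $L$, the following hold for every stopping time $\zeta$ with values in $\{0,\ell,\dots,m\ell\}$.
\begin{enumerate}
\item[(a)] If $\varphi_u\le\lambda(\varphi_y)-\delta|\varphi_y|$, then $\E\Phi(\zeta)\ge e^{-\varepsilon T}\Phi(0)-e^{-AL}$ for every policy.
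\item[(b)] If $\varphi_u\ge\lambda(\varphi_y)+\delta|\varphi_y|$, $\varphi_y\ge0$ and $q_0=1$, then $\E\Phi(\zeta)\le e^{\varepsilon T}\Phi(0)+e^{-AL}$ for the block policy.
\item[(c)] For every policy, with probability at least $1-e^{-AL}$, we have $X(t)\le e^{\eta L/2}\max(1,X(j\ell))$ for all $j<m$ and $t\in[j\ell,(j+1)\ell]$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove the conditional inequalities for one block, with factors $e^{\mp\varepsilon\ell}$ and additive errors of mean at most $e^{-A'L}$, for an arbitrary $A'$. Optional stopping then gives the result, because the errors are multiplied by at most $me^T$.

The event $|K(j\ell)|>2L^{2/3}$ has probability at most $e^{-L^{4/3}/C}$, and $\E[\Phi(t)^2]\le e^{CL}$ by Lemma \ref{lem:moments}. So this event contributes a negligible error. Off it, we condition on the start of the block and restart the clock and $G$. Let $x$ be the current value of $X$, which we may assume positive. Let $y=L^{-1}\log x$, and let $(\varphi_u,q)$ be the gradient at the current point.

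Since $|K(0)|=o(\ell)$, the exponential factors in Lemma \ref{lem:moments} are at most $e^{C\ell}$. By Appendix \ref{app:lambda},
\begin{equation}\label{Gbounds}
\begin{aligned}
\E[G(\ell)^q]&\ge e^{\ell(\lambda(q)-\varepsilon/4)}&&\text{for every policy},\\
\E[G(\ell)^q]&\le e^{\ell(\lambda(q)+\varepsilon/4)}&&\text{for the block policy}.
\end{aligned}
\end{equation}
The maximal inequality bounds the probability that (c) fails on this block by $2e^{-j\eta L/2+C_j\ell}$, for any integer $j\ge2$. Choosing $j$ large and then $m$ large proves (c).

For (a) and (b), write
\[
X=xe^{\int\rho}\,GM,\qquad M(0)=1,\qquad dM=-\Big(\frac{cM}{xe^{\int\rho}G}\Big)^{1/2}dB_1 .
\]

\emph{Case 1: $y\ge\eta/2$.} For a large constant $H$, let $\Omega_1$ be the event that $\sup_{t\le\ell}|\log G|\le H\ell$ and $\frac12\le M(\ell)\le2$. Take $m$ so large that $(H+1)\ell\le\eta L/4$. As long as $|\log G|\le H\ell$ and $M\le2$, we have $d\langle M\rangle\le4e^{-\eta L/4}dt$. The exponential martingale inequality and Lemma \ref{lem:moments} then give $\PP(\Omega_1^c)\le3e^{(C-H)\ell}$.

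Under the hypotheses of (b), $\Phi(\ell)/\Phi(0)\le e^{C\ell}\max(1,X(\ell)/x)^Q$, and $x\ge1$. By Cauchy--Schwarz, $\E[G(\ell)^q;\Omega_1^c]$ and, in case (b), $\E[\Phi(\ell)/\Phi(0);\Omega_1^c]$ are at most $e^{(C-H/2)\ell}$. Here $C$ depends on neither $H$ nor $m$. We fix $H$ so that this bound is below $\frac12\min(1,e^{\ell(\lambda(q)-1)})$ for all $|q|\le Q$.

On $\Omega_1$, the argument of $\varphi$ moves by at most $(H+3)b/m$. Uniform continuity of the gradient gives, for $m$ and $L$ large,
\[
\Big|\log\frac{\Phi(\ell)}{\Phi(0)}+\ell\varphi_u-q\log G(\ell)\Big|\le\Big(\delta|q|+\frac\varepsilon2\Big)\ell .
\]
With \eqref{Gbounds}, this yields $\E\Phi(\ell)\ge e^{-\varepsilon\ell}\Phi(0)$ in case (a), and $\E\Phi(\ell)\le e^{\varepsilon\ell}\Phi(0)$ in case (b).

\emph{Case 2: $y<\eta/2$.} Now $q=q_0\ge1$, and
\[
\Phi(\ell)=\Phi(0)e^{-\ell\varphi_u}\big(X(\ell)/x\big)^{q}\qquad\text{unless }X(\ell)>e^{\eta L}.
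\]
Both sides are at most $e^{CL}(1+X(\ell)^Q)$. For $j>Q$, Lemma \ref{lem:moments} gives
\[
\E\big[1+X(\ell)^Q;\,X(\ell)>e^{\eta L}\big]\le4e^{Q\eta L-j\eta L/2+C_j\ell}.
\]
So the exceptional event contributes at most $e^{-A'L}$ if $j$, and then $m$, are large. It remains to compare $\E[(GM)(\ell)^q]$ with the bounds in \eqref{Gbounds}.

In case (b), $q=1$ and $G$ is a functional of $B_2$. The process $M$ remains a nonnegative local martingale when the path of $B_2$ is added to the initial $\sigma$-field. Hence $\E[(GM)(\ell)]\le\E[G(\ell)]$.

In case (a), let $\nu$ be the first time at which $G\le1/N$, and put $M_N=(M(\cdot\wedge\nu)+N^{-1})/(1+N^{-1})$. Since $M/(M+N^{-1})^2\le N/4$, the process $M_N$ is the stochastic exponential of $\int f\,dB_1$ for a bounded $f$. As $q\ge1$, $M_N^q$ dominates the stochastic exponential of $q\int f\,dB_1$. The latter is the density of a probability measure under which $B_2$ is still a Brownian motion. The first bound in \eqref{Gbounds}, applied under that measure, gives
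\[
\E[G(\ell)^qM_N(\ell)^q]\ge e^{\ell(\lambda(q)-\varepsilon/4)} .
\]
We may let $N\to\infty$, since Lemma \ref{lem:moments} bounds all moments of $M(\ell\wedge\nu)$ uniformly in $N$. This proves both one-block inequalities.
\end{proof}

The next lemma is where the lower bound on the transmission noise is used.

\begin{lemma}\label{lem:last}
For $1\le q\le p$ and every event $\Omega_0$ determined by time $T-1/L$,
\[
\E[X(T)^q;\Omega_0]\le CL^{p-1}\,\E[X(T)^p;\Omega_0]+\text{negligible}.
\]
\end{lemma}

\begin{proof}
Since $X^q\le X+X^p$, we may take $q=1$. Let $T'=T-1/L$, and let $\nu$ be the first time after $T'$ at which $|K|\ge L-|r|-1$, capped at $T$. The probability of $\{\nu<T\}$ is negligible. On $[T',\nu)$ we have $|r+\rho-\alpha\cdot K|\le L$.

Put $\theta(t)=4/(c_0(T-t))$. On $[T',\nu)$, the drift of $1-e^{-\theta X}$ is at most
\begin{equation}\label{survival}
\theta Xe^{-\theta X}\Big(\frac{c_0\theta}4+L-\frac{c_0\theta}2\Big)\le0 .
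\end{equation}
Letting $t\uparrow T$ gives
\[
\PP(\Omega_0,\ X(T)>0)\le(4L/c_0)\,\E[X(T');\Omega_0]+\PP(\nu<T).
\]
Also $e^{Lt}X(t)$ is a submartingale on $[T',\nu]$. By Cauchy--Schwarz and Lemma \ref{lem:moments}, it follows that $\E[X(T');\Omega_0]\le e\,\E[X(T);\Omega_0]$ up to a negligible term. Finally, $X\le a\mathbf 1_{X>0}+a^{1-p}X^p$ for every $a>0$. With $a=c_0/(8eL)$, the first term contributes at most $\frac12\E[X(T);\Omega_0]$ plus a negligible term, and can be absorbed.
\end{proof}

\section{Proof of Theorem \ref{thm:hopf}}\label{app:hopf}

Take $L=T$ and $b=1$. We first bound the cost for the general process \eqref{X}, when $T^{-1}\log x\to z$.

\paragraph{Lower bound.} For $q\in[1,p]$, apply Proposition \ref{prop:comparison}(a) with $\zeta=T$ and $\varphi=qy+u(\lambda(q)-\delta q)$. Lemma \ref{lem:last} then gives, uniformly over policies,
\[
\liminf T^{-1}\log\E[X(T)^p]\ge qz+\lambda(q)-p\delta .
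\]
The best $q$ gives $\Lambda(z)-p\delta$.

\paragraph{Upper bound.} Let $\bar\lambda$ be the infimum of the nonincreasing affine functions that dominate $\lambda$ on $[1,p]$. It is concave, nonincreasing and continuous on $[1,p]$. For $\eta>0$ and $C_p=p+(p-1)^2$, put
\[
\varphi^\eta(u,y)=\max_{1\le q\le p}\big[q(y-\eta)+u\bar\lambda(q)-\eta(q-1)^2\big]+C_p\eta .
\]
The bracket is strongly concave in $q$. Its maximizer $q(u,y)$ is therefore unique and uniformly continuous, and $\nabla\varphi^\eta=(\bar\lambda(q),q)$. For $y\le\eta$ the maximizer is $1$. So $\varphi^\eta$ is a test function with $q_0=1$ and $\varphi^\eta_u\ge\lambda(\varphi^\eta_y)$. Moreover
\begin{equation}\label{phi}
\varphi^\eta(0,y)\ge py,\qquad \varphi^\eta(u,y)\le u\Lambda(y/u)+C_p\eta\quad(u>0,\ y\ge0).
\end{equation}
The first inequality follows by taking $q=p$. The second holds because $q\mapsto\Lambda(y/u)-qy/u$ is one of the affine functions that define $\bar\lambda$.

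Proposition \ref{prop:comparison}(b), applied to $\varphi^\eta+p\delta u$, now gives a block policy with
\[
\limsup T^{-1}\log\E[X(T)^p]\le\Lambda(z)+p\delta+C_p\eta+\varepsilon .
\]
Taking $\delta=0$ and $c=1$, and letting $\varepsilon,\eta\to0$, proves (i).

\paragraph{The nonlinear model.} Let $0<\delta\le\min(1,\beta s_0/2)$. Let $\nu$ be the first time at which $nI\ge n^{1/2}$ or $\beta|S-s_0|\ge\delta$. Let $X$ solve \eqref{X} with $\rho=\beta(S(\cdot\wedge\nu)-s_0)$ and $c=S(\cdot\wedge\nu)$, so that $X=nI$ up to time $\nu$.

Since $T=o(\log n)$, Lemma \ref{lem:moments} shows that $\PP(\sup_{t\le T}X\ge n^{1/2})=O(n^{-j})$ for every $j$. Up to time $\nu\wedge T$, the total drift of $S$ is $O(Tn^{-1/2})$ and its quadratic variation is $O(Tn^{-3/2})$. Thus $\PP(\nu\le T)=O(n^{-j})$ for every $j$. By Cauchy--Schwarz, $n^p\E[I(T\wedge\tau)^p]$ and $\E[X(T)^p]$ differ by $O(1/n)$, which is negligible. The two bounds above apply, and letting $\delta\to0$ proves (ii). \qed

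\medskip
The proof of (i) does not use \eqref{mono} or \eqref{neg}, and it is valid with $\mathcal A$ replaced by a single point $a$. For constant rates, $\lambda_a$ is convex, so the cost of the constant policy $a$ has rate
\begin{equation}\label{fixed}
\max\big(z+\lambda_a(1),\ pz+\lambda_a(p)\big).
\end{equation}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

In the partial differential equations below, $t$ is the time left. For $R\ge0$ put
\[
h(R)=\min_{0\le a\le1}\big(-ak+\tfrac12a^2\sigma^2R\big),\qquad \pi(R)=\min\Big(1,\frac k{\sigma^2R}\Big).
\]
The function $h$ is Lipschitz and nondecreasing, and $\pi(R)$ is the unique minimizer. For an increasing convex function $W$, the Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb}
W_t=\tfrac12wR+xw\,(r+h(R)),\qquad w=W_x,\qquad R=\frac{xW_{xx}}{W_x}.
\end{equation}
With $y=\log x$ and $\psi=\log w$, we have $R=\psi_y$. Differentiating \eqref{hjb} formally in $x$ gives $\psi_t=\mathcal F$ and $R_t=\partial_y\mathcal F$, where
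\[
\mathcal F=\big(h'(R)+\tfrac12e^{-y}\big)R_y+\tfrac12e^{-y}R^2+(1+R)(r+h(R)).
\]
We construct $W$ from the equation for $R$.

\paragraph{Monotone approximations.} Let $h_N$ be smooth, nondecreasing and uniformly Lipschitz, with $h_N\to h$ uniformly on $[0,p-1]$. Let $e_N$ be a smooth, positive, convex, nonincreasing function on $[-N,N]$ that equals $e^{-y}$ for $y\le N-1$ and is constant near $N$. Define $\mathcal F_N$ by replacing $h$ and $e^{-y}$ with $h_N$ and $e_N$.

We solve $R_t=\partial_y\mathcal F_N$ on $[-N,N]$, with boundary values $0$ at $-N$ and $p-1$ at $N$. The initial datum is smooth and nondecreasing, vanishes near $-N$, and equals $p-1$ on $[-N+1,N]$. The problem is uniformly parabolic and satisfies all compatibility conditions. After truncating the nonlinearities outside a neighborhood of $[0,p-1]$, it has a global smooth solution $R_N$ \citep[Theorem V.6.1, followed by Schauder estimates]{LSU}.

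The constant $0$ is a solution, and $p-1$ is a supersolution because $e_N'\le0$. Hence $0\le R_N\le p-1$. It follows that $P=\partial_yR_N$ is nonnegative on the parabolic boundary. Differentiating the equation gives
\[
P_t=\big(h_N'(R_N)+\tfrac12e_N\big)P_{yy}+f_1P_y+f_2P+\tfrac12e_N''R_N^2,
\]
with $f_1,f_2$ bounded on bounded time intervals. The last term is nonnegative, so $P\ge0$ by the maximum principle.

\paragraph{Passage to the limit.} Define $\psi_N$ by $\partial_t\psi_N=\mathcal F_N$ and $\psi_N(0,y)=\log p+\int_0^yR_N(0,\cdot)$. Then $\partial_y\psi_N=R_N$.

Each $R_N$ solves a linear equation $R_t=\partial_y(f_3R_y+f_4)$, where $f_3$, $1/f_3$ and $f_4$ are locally bounded uniformly in $N$. The De Giorgi--Nash estimate \citep[Theorem III.10.1]{LSU} makes the $R_N$ locally equi-H\"older on $[0,\infty)\times\R$.

The $\psi_N$ are equi-Lipschitz in $y$. Also $\mathcal F_N$ is the sum of a locally bounded function and the $y$-derivative of one, uniformly in $N$. So smooth local averages of $\psi_N$ in $y$ are equi-Lipschitz in $t$, and the $\psi_N$ are locally equicontinuous.

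Along a subsequence we obtain continuous limits $\psi$ and $R=\psi_y\in[0,p-1]$, with $R$ nondecreasing in $y$. The function $w=e^\psi$ satisfies $w(0,x)=px^{p-1}$ and, in distributions on $x>0$,
\[
w_t=\partial_x\big[\tfrac12wR+xw(r+h(R))\big].
\]
As $x\downarrow0$, the bracket stays bounded, locally uniformly in $t$, and tends to zero. Indeed $w$ is nondecreasing in $x$, and if $R(t,-\infty)>0$ then $w(t,0+)=0$. Therefore $W(t,x)=\int_0^xw$ is a $C^{1,2}$ solution of \eqref{hjb} on $x>0$, with $W(0,x)=x^p$ and $W(t,0)=0$. Since $0\le R\le p-1$,
\begin{equation}\label{Ww}
xw/p\le W\le xw\le C(x+x^p)
\end{equation}
on bounded time intervals.

\paragraph{Verification.} By It\^o's formula, \eqref{Ww} and Lemma \ref{lem:moments}, $W(T-t,X(t))$ is a submartingale under every policy. It is a martingale exactly when $\alpha=\pi(R)$ almost everywhere before extinction. The closed-loop equation has continuous coefficients of linear growth, so it has a weak solution. Hence $V=W$, and the optimal feedback is $\alpha^*(T,x)=\pi(R(T,\log x))$.

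\paragraph{Proof of (i).} Monotonicity and the bound $\alpha^*\ge\pi(p-1)=\alpha_M$ follow from the properties of $R$. It remains to show that $x^*(T)>0$.

Let $L_0=|r|+k$ and $t_0=\min(T,1/L_0)$. The computation \eqref{survival}, with $\theta=4/(t_0-t)$ and $L_0$ in place of $L$, gives $\PP(X(T)>0)\le4x/t_0$. Also $\E X(T)\ge xe^{-L_0T}$. H\"older's inequality gives
\[
\E[X(T)^p]\ge\frac{(\E X(T))^p}{\PP(X(T)>0)^{p-1}}\ge\frac x{C_T}.
\]
Thus $w(T,0+)>0$, which forces $R(T,-\infty)=0$. So $\alpha^*=1$ for small $x$.

\paragraph{Proof of (ii).} By \eqref{Ww} and Theorem \ref{thm:hopf}, the convex functions $z\mapsto T^{-1}\psi(T,zT)$ converge to $\Lambda(z)-z$ on $z>0$. Their derivatives converge wherever the limit is differentiable. So if the maximizer $q(z)$ in \eqref{Lambda} is unique, then
\[
R(T,zT)\to q(z)-1,\qquad \alpha^*(T,e^{zT})\to\pi(q(z)-1).
\]

To find $q(z)$, put $D=-r-z$. By \eqref{const}, we must maximize $F(q)=q(h(q-1)-D)$. This function is strictly convex on $[1,1+k/\sigma^2]$, so it has no maximum in the interior of that interval. On the rest of $[1,p]$, write $q=1+k/(\sigma^2a)$ with $a=\pi(q-1)\in[\alpha_M,1]$. Then $h(q-1)=-ak/2$, and
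\[
F(q)-F(1)=k\Big(\alpha_c-\frac a2-\frac D{\sigma^2a}\Big).
\]
This is positive for some $a$ if and only if $D$ is less than
\[
\max_{\alpha_M\le a\le1}\sigma^2a(\alpha_c-a/2)=\sigma^2\bar\alpha(\alpha_c-\bar\alpha/2)=-r-z_c .
\]
If $z<z_c$, the unique maximizer is $q=1$. Then $R(T,zT)<k/\sigma^2$ for large $T$, and $\alpha^*(T,e^{zT})=1$ exactly. If $z>z_c$, then $\sqrt{2D_+}/|\sigma|\le(\alpha_c)_+<1$, and the unique maximizer is $a=\max(\alpha_M,\sqrt{2D_+}/|\sigma|)<1$. This proves \eqref{law} and the limit of $T^{-1}\log x^*(T)$.

\paragraph{Proof of (iii).} Write $\lambda_M=\lambda_{\alpha_M}$. It is convex, equals $\lambda$ at $p$, and is strictly larger than $\lambda$ on $[1,p)$. If $z+\lambda_M(1)\le pz+\lambda_M(p)$, the rate \eqref{fixed} equals $pz+\lambda(p)\le\Lambda(z)$. Otherwise it equals $z+\lambda_M(1)$, which strictly exceeds $qz+\lambda(q)$ for every $q\in[1,p]$. Using $k=\sigma^2(p-1)\alpha_M$, we find
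\[
pz+\lambda_M(p)-z-\lambda_M(1)=(p-1)\big(r+z+\tfrac12(1+\gamma)\sigma^2\alpha_M^2\big),
\]
and (iii) follows. \qed

\section{Proof of Theorem \ref{thm:moderate}}\label{app:moderate}

Let $L=\log n$. Using (H), fix $\delta>0$ with
\begin{equation}\label{delta}
\delta\le\min(1,\ |r|/2,\ \beta s_\infty/2),\qquad r+\bar\sigma^2/2+\delta\le0,\qquad r+g+\delta\le0 .
\end{equation}
For small $\vartheta>0$, let $\mathcal W$ be the event that $\tau>\vartheta L$ and that, at time $\vartheta L$,
\[
\beta|S-s_\infty|\le\delta/2,\qquad n^{-2|r|\vartheta}\le I\le n^{-|r|\vartheta/2},\qquad |K|\le L^{2/3}.
\]

\begin{lemma}\label{lem:wave}
Let $\vartheta<\min(1,1/(4|r|))$. If $\alpha=0$ on $[0,\vartheta L]$, then $\PP(\mathcal W^c)$ is negligible. Under every policy, $\PP(\mathcal W)\ge e^{-C_\delta\vartheta L}$ for large $n$, where $C_\delta$ does not depend on $\vartheta$.
\end{lemma}

\begin{proof}
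Put $Z(t)=\log G(t)-rt$. Until $(S,I)$ leaves $(s_\infty/2,2)\times(n^{-1/2},1)$,
\[
S=s_0-\beta\int SI\,dt+N_1,\qquad \log I=\log i_0+\int(\beta S-\mu)\,dt+Z+N_2 ,
\]
where $N_1,N_2$ collect the transmission noise. Their quadratic variations, and the It\^o correction in $N_2$, are $O(Ln^{-1/2})$ on $[0,\vartheta L]$. So both are at most $2n^{-1/8}$ in absolute value outside a negligible event. The probability that $|K(\vartheta L)|>L^{2/3}$ is also negligible.

\emph{Small $Z$ suffices.} We claim that for some $\delta_1>0$, independent of $\vartheta$, the bounds $|Z|,|N_1|,|N_2|\le\delta_1$ on $[0,\vartheta L]$ imply the conditions on $\tau$, $S$ and $I$ for large $n$.

Let $\iota>0$ be small. Choose $T_1$ at which the deterministic untreated solution has $\beta|s-s_\infty|\le\delta/8$ and $i\le\iota$. That solution satisfies $s_\infty<s<1$ and $i\le1-s_\infty$ at all times. By Gronwall's inequality, for small $\delta_1$ there is no exit before $T_1$, and
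\[
\beta|S(T_1)-s_\infty|\le\delta/4,\qquad i(T_1)/2\le I(T_1)\le2\iota .
\]
After $T_1$, and as long as $\beta|S-s_\infty|\le\delta/2$,
\[
|\log I(t)-\log I(T_1)-r(t-T_1)|\le\tfrac14|r|(t-T_1)+4\delta_1 .
\]
Hence $|S(t)-S(T_1)|\le C\iota+2\delta_1$, which is below $\delta/(4\beta)$ if $\iota$ and $\delta_1$ are small. So these estimates persist up to time $\vartheta L$, and the claim follows. If $\alpha=0$ then $Z=0$, which proves the first assertion.

\emph{The probability that $Z$ is small.} Let $T_0=\vartheta L$, $\sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1}$, and $\xi=\sigma^+K+\frac12\sigma^\top\alpha$. Since $K$ is Gaussian, Novikov's criterion on short intervals shows that there is a measure $\QQ$ under which $\tilde B=B_2-\int\xi\,dt$ is a Brownian motion on $[0,T_0]$. We have $Z=\int\alpha^\top\sigma\,d\tilde B$, with $\langle Z\rangle_t\le\bar\sigma^2t$. A time change and the Brownian small ball estimate give
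\[
\QQ\Big(\sup_{t\le T_0}|Z|\le\delta_1\Big)\ge e^{-C_1T_0}.
\]

Under $\QQ$, the drift of $K$ is $UK$ plus a bounded term, where $U=\sigma_k\sigma^+-\kappa\,\mathrm{Id}$ is stable. Choose a positive definite $P$ with $PU+U^\top P=-\mathrm{Id}$. For small $a>0$, the relative drift of $\exp(aK^\top PK)$ is at most $C-a|K|^2/2$. Hence $\E^\QQ\exp(a'\int_0^{T_0}|\xi|^2dt)\le e^{CT_0}$ for some $a'>0$.

Now $d\QQ/d\PP$ is $\exp(\int_0^{T_0}|\xi|^2dt)$ times the stochastic exponential of $\int\xi\cdot d\tilde B$, whose $\QQ$-mean is at most one. By Markov's inequality, for a large constant $H$,
\[
\QQ\big(d\QQ/d\PP>e^{2HT_0}\big)\le e^{(C-a'H)T_0}+e^{-HT_0}\le\tfrac12e^{-C_1T_0}.
\]
Therefore $\PP(\sup_{t\le T_0}|Z|\le\delta_1)\ge\frac12e^{-(C_1+2H)T_0}$. Removing the negligible events completes the proof.
\end{proof}

\paragraph{Reduction to \eqref{X}.} We condition on the past at time $\vartheta L$, on the event $\mathcal W$, and restart the clock. The time left is $T'=b'L$ with $b'=b-\vartheta>0$. Put $\eta=|r|\vartheta/8$. Then $y_0=L^{-1}\log(nI(0))$ lies in $[1-16\eta,1-4\eta]$, and we take $\vartheta$ small enough that $16\eta<1$.

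Let $\nu$ be the first time at which $I\ge n^{-\eta}$ or $\beta|S-s_\infty|\ge\delta$. Let $X$ solve \eqref{X} with $\rho=\beta(S(\cdot\wedge\nu)-s_\infty)$ and $c=S(\cdot\wedge\nu)$. Then $X=nI$ up to time $\nu$.

We use the grid of Appendix \ref{app:comparison} on $[0,T']$. Let $\zeta$ be the first grid time before $T'$ at which $X\ge n^{1-2\eta}$, with $\zeta=T'$ if there is none. The event $\Omega_0=\{\zeta=T'\}$ is determined by time $T'-\ell$.

Up to time $\nu\wedge T'$, the total drift of $S$ is $O(Ln^{-\eta})$ and its quadratic variation is $O(L/n)$. So the probability that $\nu\le T'$ because of the condition on $S$ is negligible. Together with Proposition \ref{prop:comparison}(c), this gives
\begin{equation}\label{nostop}
\PP(\Omega_0,\ \nu\le T')\le2e^{-AL}.
\end{equation}

Finally, let $\chi$ be smooth and nondecreasing, equal to $0$ for $y\le1-3\eta$ and to a large constant $A_1$ for $y\ge1-2\eta$. The constants $C$ below depend on neither $A$ nor $A_1$.

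\paragraph{Lower bound.} Fix $q\in[1,p]$ and take
\[
\varphi(u,y)=qy+u(\lambda(q)-\delta q)-\chi(y).
\]
Its slopes $q'=\varphi_y$ are at most $q$. If $q'\ge0$, then $\lambda(q')-\delta q'\ge\lambda(q)-\delta q$ by \eqref{mono}. If $q'<0$, then \eqref{neg} and \eqref{delta} give
\[
\lambda(q')-\delta|q'|\ge q'(r+g+\delta)\ge0\ge\lambda(q)-\delta q .
\]
So Proposition \ref{prop:comparison}(a) applies.

On $\Omega_0$ we have $\Phi(\zeta)\le X(T')^q$. On its complement, $\Phi(\zeta)\le e^{(C-A_1)L}X(\zeta)^q$, whose mean is at most $e^{(C-A_1)L}$ after enlarging $C$. For $A$ and $A_1$ large, therefore,
\[
\E[X(T')^q;\Omega_0]\ge\tfrac12\exp\Big(L\big[qy_0+b'(\lambda(q)-\delta q-\varepsilon)\big]\Big).
\]
By Lemma \ref{lem:last}, $\E[X(T')^p;\Omega_0]$ satisfies the same bound up to a factor $e^{o(L)}$. By \eqref{nostop} and Cauchy--Schwarz, the event $\{\nu\le T'\}$ can be removed when $A$ is large. On $\{\nu>T'\}$, $X(T')$ equals $n$ times the stopped terminal prevalence. Multiplying by $\PP(\mathcal W)$, we obtain
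\[
\liminf_{n\to\infty}\frac{\log(n^pJ_n(bL))}L\ge q(1-16\eta)+b'(\lambda(q)-\delta q-\varepsilon)-C_\delta\vartheta .
\]
Let $\varepsilon\to0$, then $\vartheta\to0$, then $\delta\to0$. The right side tends to $q+b\lambda(q)$.

\paragraph{Upper bound.} Give no treatment up to time $\vartheta L$. On $\mathcal W$, continue with the block policy for
\[
\varphi(u,y)=\varphi^\eta(u,y)+p\delta u+\chi(y).
\]
By \eqref{mono} and \eqref{delta}, the function $q\mapsto\lambda(q)+\delta q$ is nonincreasing on $[0,\infty)$. With $q=\varphi^\eta_y\in[1,p]$ we have $\varphi_y\ge q$, so
\[
\varphi_u\ge\lambda(q)+\delta q\ge\lambda(\varphi_y)+\delta\varphi_y .
\]
Proposition \ref{prop:comparison}(b) and \eqref{phi} give
\[
\E\Phi(\zeta)\le\exp\Big(L\big[b'\Lambda(y_0/b')+C_p\eta+b'(p\delta+\varepsilon)\big]\Big)+e^{-AL}.
\]
On $\Omega_0$ we have $\Phi(\zeta)\ge X(T')^p$. On its complement $\Phi(\zeta)\ge e^{(A_1-C)L}$, so that $\PP(\Omega_0^c)\le e^{(C-A_1)L}$ after enlarging $C$. Since the stopped prevalence is at most one, $n^p$ times the conditional cost is at most
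\[
\E\Phi(\zeta)+n^p\big[\PP(\Omega_0^c)+\PP(\Omega_0,\ \nu\le T')\big].
\]
The second term is smaller than any prescribed power of $1/n$ if $A$ and $A_1$ are large. The event $\mathcal W^c$ contributes a negligible amount by Lemma \ref{lem:wave}. Letting $\varepsilon,\vartheta,\delta\to0$ gives
\[
\limsup_{n\to\infty}\frac{\log(n^pJ_n(bL))}L\le b\Lambda(1/b)=\max_{1\le q\le p}[\,q+b\lambda(q)\,].
\]
This matches the lower bound, and subtracting $p$ proves the theorem. \qed

\end{appendices}

\end{document}
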